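\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EQ}{Eq.~}
\newcommand{\EQS}{Eqs.~}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Random Local Polarity Gives a Slip-Free Oscillator Sheet the Precision Scaling of All-to-All Coupling}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Coupling makes noisy oscillators more regular. Linear theory suggests that a planar tissue needs long-range links to obtain the full benefit. We prove that weak, random directionality of local links can replace them, in a nonlinear model at fixed noise strength. The model consists of identical phase oscillators with independent white noise. The reciprocal coupling is odd and increasing, and it excludes phase slips: either the phases are unwrapped and its slope is bounded, or it has a sufficiently strong barrier at antiphase. The nonreciprocal coupling is linear and balanced. On any such network, we bound the phase dispersion above and below by its value in the linear theory, multiplied by factors involving only two moments of the coupling slope. We then consider a square lattice of $N$ cells whose rows have independent random polarities of strength $\beta$. We determine the disorder-averaged phase variance per cycle up to constants, uniformly in $N$, in $\beta$, and in the size of a randomly sampled ensemble, for periods no shorter than the coupling time. For every fixed $\beta>0$, it scales as in the all-to-all network, and the sheet has long-range order in space and time below a noise level independent of $N$. If the polarity is absent or periodic, the phase dispersion diverges as $\log N$.

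\section*{Author Summary}
A cell in a pacemaker tissue keeps good time because its errors are shared with other cells. The faster an error spreads, the less of it remains in any one cell. In a flat sheet with reciprocal contacts, errors spread by diffusion, which is slightly too slow: distant parts of a large sheet drift apart. We study a model sheet made of parallel rows, each of which passes timing information a little more readily in one direction than in the other. The cells are identical, and neighbors cannot slip by a whole cycle. If the preferred directions are chosen at random, a sheet of any size stays together under sufficiently weak noise. Its precision is then within a constant factor of that of a network in which every cell contacts every other. A periodic arrangement of the directions does not have this effect.

\section*{Introduction}
Clusters of heart cells beat more regularly than single cells, with a standard deviation of the period that falls roughly as $1/\sqrt N$ in the number $N$ of cells \cite{clay79}. This collective enhancement of temporal precision was first analyzed mainly for all-to-all coupling \cite{winfree01,needleman01}.

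Kori, Kawamura, and Masuda developed a theory for general networks by linearizing a phase model around synchrony \cite{kkm12,mkk10}. They measured precision by a scaling factor $\mu$, the phase variance accumulated in one period $\tau$ relative to that of an isolated cell. For the mean phase of $M$ cells in an all-to-all network with coupling strength $\kappa$, they obtained
\begin{equation}
 \mu=\frac1N+\Big(\frac1M-\frac1N\Big)\frac{1-e^{-\kappa\tau}}{\kappa\tau}.
 \label{alltoall}
\end{equation}
On rings and square lattices the second term is larger. They concluded that purely local interaction is a handicap, and suggested this as a reason for the long fibers in the circadian pacemaker. Two questions remain. Does the linear theory describe a large network at a fixed noise strength, where distant phases need not be close? And must a tissue have long-range links to obey \EQ\eqref{alltoall} up to a constant?

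Several results point to a real obstruction in the plane. Reciprocal short-range coupling is subject to the Mermin--Wagner theorem \cite{mw66}, and logarithmic phase fluctuations persist under hard constraints on neighboring differences \cite{mp15}. Bamieh {\em et al} found the same logarithm for translation-invariant local linear feedback \cite{bamieh12}. Grinstein {\em et al} argued that noisy planar media generically cannot sustain a collective oscillation \cite{grinstein93}.

Shear offers a way around this obstruction. Nakano, Minami, and Sasa found long-range phase order under uniform shear flow, using linearization and simulation \cite{nms21}. Their velocity field grows with the system size, and they left the theoretical treatment of the nonlinearity open. Mukherjee and Basu predicted from hydrodynamic theories that long-range correlated quenched disorder can order nonreciprocal XY systems \cite{mb26}. For a single random walker, it has long been known that randomly directed layers produce superdiffusion and transience \cite{mdm80,cp03}. We know of no earlier proof that this mechanism orders a nonlinear oscillator system.

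In this paper, we answer both questions for a class of phase models without phase slips. We first compare the nonlinear model with the linear theory on an arbitrary balanced directed network. For reciprocal coupling, comparisons of this kind follow from the Gibbs form of the stationary state and the Brascamp--Lieb inequality \cite{bl76}. Here the stationary state is not known explicitly, and we use causality instead. We then determine the precision of a square lattice with randomly polarized rows, and show that periodic polarity is ineffective. Finally, we discuss the scope of the results. The proofs are given in {\bf Methods}.

\section*{Results}

\subsection*{Model}
Let $A=(A_{ij})$ be the nonnegative weighted adjacency matrix of a connected network. We assume that it is \emph{balanced}; i.e., $\sum_jA_{ij}=\sum_jA_{ji}$ for every cell $i$. Write $A_{ij}=c_{ij}+b_{ij}$, where $c$ is symmetric and $b$ is antisymmetric. We consider
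\begin{equation}
 \dot\phi_i=\omega+\kappa\sum_{j=1}^N\big[c_{ij}f(\phi_j-\phi_i)+b_{ij}(\phi_j-\phi_i)\big]+\sqrt D\,\xi_i(t),
 \label{model}
\end{equation}
where the $\xi_i$ are independent standard white Gaussian noises. The $b$ term is the network version of advection. The function $f$ is smooth and odd, satisfies $f'\ge1$, and is of one of two types.
\begin{itemize}
\item[(U)] \emph{Unwrapped phases.} $f$ is defined on $\mathbb R$, and $f'\le\Lambda$ for a constant $\Lambda$.
\item[(C)] \emph{Circular phases with a barrier.} $f$ is defined on $(-\pi,\pi)$, $f(u)\to\infty$ as $u\to\pi$, and $f'\le\Lambda(1+|f|^{3/2})$.
\end{itemize}
An example of type (C) is $f(u)=2\tan(u/2)+\tan^3(u/2)$. For this type, linked cells start with real phases that differ by less than $\pi$, and they never reach antiphase. Equation~\eqref{model} is then a model of phases on the circle with link-dependent $2\pi$-periodic coupling functions. The choice $f(u)=u$ gives the linearized equation of \cite{kkm12}.

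The mean phase $\Phi=\sum_i\phi_i/N$ is a Brownian motion with drift $\omega$ and variance $Dt/N$. It is independent of the deviations $\theta_i=\phi_i-\Phi$, which have a unique stationary state. All expectations $\E$ refer to this state. The \emph{phase dispersion} is
\begin{equation}
 \delta^2=\frac1N\sum_i\E[\theta_i^2].
\end{equation}
Following \cite{kkm12}, the scaling factor of an ensemble is the variance of the increment of its mean phase over $\tau=2\pi/\omega$, divided by $D\tau$. Let $\mu_M$ be its average over all ensembles of $M$ cells. Because $\sum_i\theta_i=0$, the formula for sampling without replacement gives
\begin{equation}
 \mu_M=\frac1N+\Big(\frac1M-\frac1N\Big)\frac{N}{N-1}\,\frac{\Gamma(\tau)}{D\tau},
 \qquad
 \Gamma(\tau)=\frac1N\sum_i\E\big[(\theta_i(\tau)-\theta_i(0))^2\big].
 \label{muM}
\end{equation}
We have $\Gamma(\tau)\le4\delta^2$, and $\Gamma(\tau)\to2\delta^2$ as $\tau\to\infty$. Therefore, a family of networks satisfies the \emph{all-to-all bound}
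\begin{equation}
 \mu_M\le\frac1N+\Big(\frac1M-\frac1N\Big)\frac{C}{\kappa\tau}\qquad\text{for all $M$ and $\tau$},
 \label{bound}
\end{equation}
with a common constant $C$, if and only if $\kappa\delta^2/D$ is bounded over the family.

\subsection*{Theory for general networks}

\subsubsection*{The linear theory controls the phase dispersion at any noise strength}
Let $L$ be the Laplacian of $A$, let $\Pi$ be the matrix with all entries $1/N$, and let $\|\cdot\|_{\rm F}$ be the Frobenius norm. For $f(u)=u$, the dispersion is
\begin{equation}
 \delta_{\rm lin}^2=\frac{D}{\kappa N}\int_0^\infty\|e^{-sL}-\Pi\|_{\rm F}^2\,ds.
\end{equation}

\begin{theorem}\label{thm:compare}
Consider \EQ\eqref{model} on any connected balanced network, with any $\kappa,D>0$ and $f$ of type {\rm(U)} or {\rm(C)}. Let $m_k$ be the maximum over links of $\E[f'(\phi_j-\phi_i)^k]$. Then
\begin{equation}
 m_1^{-2}\,\delta_{\rm lin}^2\le\delta^2\le m_2\,\delta_{\rm lin}^2 .
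 \label{compare}
\end{equation}
In particular, $\Lambda^{-2}\le\delta^2/\delta_{\rm lin}^2\le\Lambda^2$ for type {\rm(U)}.
\end{theorem}

For type (U), the constants do not depend on the size, the degrees, the asymmetry, or the noise. Whether a family of balanced networks satisfies \EQ\eqref{bound} is then a property of the wiring alone, and the linear theory decides it. The comparison is with the \emph{directed} linear system, so any gain due to directionality survives the nonlinearity.

\subsection*{Square lattice with polarized rows}
Place $N=n^2$ cells $i=(x,y)$ on a square lattice with periodic boundaries, where $n\ge3$. Each cell receives weight $1$ from its two vertical neighbors and weight $1\pm\beta U_y$ from the cells $(x\pm1,y)$. Here $U_y\in[-1,1]$ is the \emph{polarity} of row $y$, and $\beta\in[0,1]$ is its strength. The network is balanced, and $c$ is the ordinary square lattice.

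\subsubsection*{Random polarity restores the all-to-all scaling}
An overline denotes the average over the polarities. We write $X\asymp Y$ if $Y/C\le X\le CY$, and we set $1/0=\infty$.

\begin{theorem}\label{thm:random}
Let the $U_y$ be independent, identically distributed, and not almost surely constant. Let $f$ be of type {\rm(U)} or {\rm(C)}, and let $D/\kappa\le D_0$, where $D_0$ is arbitrary. For all $n\ge3$, $0\le\beta\le1$, $1\le M\le N$, and $\kappa\tau\ge1$,
\begin{align}
 \overline{\delta^2}&\asymp\frac D\kappa\,\log\big(2+\min\{N,1/\beta\}\big),
 \label{law1}\\
 \overline{\mu_M}-\frac1N&\asymp\Big(\frac1M-\frac1N\Big)
 \frac{\log\big(2+\min\{N,1/\beta,\kappa\tau\}\big)}{\kappa\tau}.
 \label{law2}
\end{align}
The constants depend only on $f$, $D_0$, and the distribution of $U_y$.
\end{theorem}

For $\beta=0$, the floor of $\mu_M$ at large $N$ is of order $\log(2+\kappa\tau)/(M\kappa\tau)$. This confirms, without linearization, the handicap of the undirected lattice found in \cite{kkm12}. For any fixed $\beta>0$, the logarithm is bounded, and \EQ\eqref{law2} agrees with \EQ\eqref{alltoall} up to a constant in the second term. The crossover size, at which the two terms become comparable, is then of order $\kappa\tau M$, as in the all-to-all network.

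No tuning of the pattern is needed. By Markov's inequality, each upper bound holds for a sampled pattern with probability at least $1-\varepsilon$ if its constant is divided by $\varepsilon$.

\subsubsection*{The sheet is ordered in space and time}
Since $\cos u\ge1-u^2/2$, we have, for every cell $j$ and every $t\ge0$,
\begin{equation}
 \overline{\E\Big|\frac1N\sum_ke^{{\rm i}\phi_k}\Big|}\ge1-\frac{\overline{\delta^2}}2,
 \qquad
 \overline{\E\cos\big(\phi_j(t)-\phi_j(0)-\omega t\big)}\ge1-2\overline{\delta^2}-\frac{Dt}{2N}.
\end{equation}
By \EQ\eqref{law1}, $\overline{\delta^2}$ is small for all $N$ once $(D/\kappa)\log(2+1/\beta)$ is small. The order parameter is then close to $1$, and each cell remembers its phase for a time of order $N/D$. In the limit $N\to\infty$, the second bound holds for all times. Thus, for type (C), circular phases with nearest-neighbor coupling and independent noise have long-range order in two dimensions.

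\subsubsection*{Periodic polarity is ineffective}

\begin{theorem}\label{thm:periodic}
Let $U_y$ have a period $q$ that divides $n$. Let $f$ be of type {\rm(U)} or {\rm(C)}, $0\le\beta\le1$, and $D/\kappa\le D_0$. Then $\delta^2\asymp(D/\kappa)\log N$, with constants depending only on $f$, $D_0$, and $q$.
\end{theorem}

In particular, \EQ\eqref{bound} fails if all rows point the same way or if their directions alternate.

\subsubsection*{Mechanism of the enhancement}
The following picture is heuristic and is not used in the proofs. A phase error made a time $t$ ago contributes to $\delta^2$ in inverse proportion to the number of cells that now share it. Under diffusion this number is of order $t$, and $\int dt/t$ diverges. With random polarity, the error samples about $t^{1/2}$ rows, whose mean polarity fluctuates by $t^{-1/4}$. It is therefore stretched along the rows over a distance $\beta t^{3/4}$ \cite{mdm80}. It is shared by about $\beta t^{5/4}$ cells, and the integral converges. Stretching overtakes diffusion at $t\sim\beta^{-4}$, which explains the factor $\log(1/\beta)$. Periodic polarity changes only the drift and the diffusion constant.

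\section*{Discussion}
In this class of models, long-range links are not necessary for the all-to-all scaling of precision. The symmetric part of our network is the ordinary square lattice, with all of its small eigenvalues. What matters is how quickly the full directed dynamics disperses an error. The result is compatible with the limitation in \cite{bamieh12}, which assumes translation invariance. Theorems~\ref{thm:random} and~\ref{thm:periodic} show that the limitation survives nonlinearity and periodic structure, but not arbitrarily weak layered disorder. On a square sheet the gain is logarithmic, so its numerical size in a small tissue may be modest.

The main restriction is the absence of phase slips. With $f(u)=u$, Theorem~\ref{thm:random} evaluates the weak-noise theory of \cite{kkm12} on this lattice, and that theory includes sinusoidal coupling. We do not prove that sinusoidal coupling gives order at fixed noise as $N\to\infty$. It may not, because shear can separate vortex pairs, and slips have been reported to destroy order in another nonequilibrium XY model \cite{slips26}.

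We have also assumed identical cells, odd reciprocal coupling, linear nonreciprocal coupling, and rows that span the sheet. Finally, $\mu_M$ is defined through phase increments. Its relation to threshold-crossing intervals is the approximation proposed in \cite{kkm12}, which we have not addressed.

\section*{Methods}
We pass to the rotating frame and measure time in units of $1/\kappa$. Thus $\kappa=1$, and $D$ and $\tau$ stand for $D/\kappa$ and $\kappa\tau$. The constants $C$ and $c$ may change from line to line. For a link $e$, $\nabla_eu$ is the difference of $u$ across it.

\subsection*{Stationary state and response matrix}
Put $(Bu)_i=\sum_jb_{ij}u_j$ and $G_i=\sum_jc_{ij}f(\theta_j-\theta_i)$. The matrix $B$ is antisymmetric and annihilates constants, and $\sum_iG_i=0$. Hence $\Phi$ is driven only by $\Pi\xi$, while
\begin{equation}
 \dot\theta=G+B\theta+\sqrt D\,(1-\Pi)\xi .
 \label{theta}
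\end{equation}
These two noises are independent. Since $f'\ge1$, two solutions of \EQ\eqref{theta} with the same noise approach each other exponentially in the Euclidean norm. For type (U), this gives a unique stationary state with all moments finite.

For type (C), let $H=\sum_ec_eV(\nabla_e\theta)$, where $V(u)=\int_0^uf$. The growth condition gives $f(u)\ge c(\pi-u)^{-2}$ near $\pi$, so $H$ diverges at the barrier. The generator $\mathcal L$ of \EQ\eqref{theta} satisfies
\begin{equation}
 \mathcal LH=-\|G\|^2-\ip{G}{B\theta}+D\sum_ec_ef'(\nabla_e\theta).
 \label{LH}
\end{equation}
Summing $G_z$ over the cells whose phase is at most that of the lower end of $e$ gives $c_e|f(\nabla_e\theta)|\le\sum_z|G_z|$. Thus $-\mathcal LH\ge c\sum_ef(\nabla_e\theta)^2-C$, with constants that here depend on the network. It\^o's formula shows that the barrier is never reached and that the time-averaged distributions are tight. Any limit is stationary and satisfies $\E[-\mathcal LH]\le0$ by lower semicontinuity. In particular, $\E[f(\nabla_e\theta)^2]$ and $m_1$ are finite. Uniqueness follows from the contraction. For both types, the symmetry $\theta\to-\theta$ gives $\E[\theta_i]=0$.

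We use the random-walk representation familiar from gradient interfaces \cite{dgi00}. Let $a_e(t)=f'(\nabla_e\theta(t))\ge1$, and define the symmetric matrix $S_a(t)$ by $\ip u{S_au}=\sum_ec_ea_e(\nabla_eu)^2$. We write $S_1$ when $a\equiv1$. For $t\ge s$, define
\begin{equation}
 \partial_tP(t,s)=(B-S_a(t))P(t,s),\qquad P(s,s)=1,\qquad R(t,s)=P(t,s)-\Pi .
\end{equation}
The matrix $P$ is doubly stochastic because $|b_{ij}|\le c_{ij}$. The derivative of $\theta_i(t)$ with respect to $\xi_j(s)$ is $\sqrt D\,R_{ij}(t,s)$ for $s<t$, and zero for $s>t$.

Let $F$ be a finite linear combination of the $\theta_i(t)$, and let $\mathcal DF\in L^2(\mathbb R;\mathbb R^N)$ be its derivative with respect to the noise. Then
\begin{equation}
 \|\E[\mathcal DF]\|^2\le\E[F^2],\qquad
 \E[F^k]\le(k-1)^{k/2}\,\E\|\mathcal DF\|^k\quad(k=2,4,\dots).
 \label{gauss}
\end{equation}
These are the first-chaos lower bound and the Poincar\'e inequality for centered functionals of Gaussian noise \cite{npr09}. To apply them, condition on $\theta(-t_0)$. By the contraction, $F$ is Lipschitz under $L^2$ shifts of the later noise, and it is differentiable because the path stays away from the barrier. Its conditional mean tends to zero in every moment as $t_0\to\infty$, which gives \EQ\eqref{gauss}. By stationarity,
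\begin{equation}
 D\int_0^\infty\|\E R(s,0)\|_{\rm F}^2\,ds\le N\delta^2\le D\int_0^\infty\E\|R(s,0)\|_{\rm F}^2\,ds .
 \label{sandwich}
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:compare}}
We combine two classical facts. The symmetric part of a resolvent has a saddle-point characterization \cite{fp94}, and the symmetric part of a causal operator determines its Hilbert--Schmidt norm \cite{gk70}.

Fix $t_0>0$ and a damping rate $\lambda\ge0$. Reset $a_e(t)=1$ outside $[0,t_0]$, so that $a$ is bounded on each sample path. On square-integrable functions of $t\in\mathbb R$ with values in the zero-sum vectors, define
\begin{equation}
 \mathsf W=\partial_t-B,\quad \mathsf S=\lambda+S_a(t),\quad \mathsf S_0=\lambda+S_1,\quad
 \mathsf R=(\mathsf W+\mathsf S)^{-1},\quad \mathsf K=\tfrac12(\mathsf R+\mathsf R^*).
\end{equation}
The operator $\mathsf W$ is antisymmetric on $H^1$. In Hilbert--Schmidt norms, $\mathsf R$ and $\mathsf K$ are understood to be compressed to $[0,t_0]$. There $\mathsf R$ has the kernel $e^{-\lambda(t-s)}R(t,s)1_{t>s}$. The kernels of $\mathsf R$ and $\mathsf R^*$ have disjoint supports, so
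\begin{equation}
 2\|\mathsf K\|_{\rm HS}^2=\iint_{0<s<t<t_0}e^{-2\lambda(t-s)}\|R(t,s)\|_{\rm F}^2\,ds\,dt .
 \label{causal}
\end{equation}
The same identity relates $\E\mathsf K$ to $\E R$.

For $g$ supported in $[0,t_0]$, put $u=\mathsf Kg$ and $v=(\mathsf R-\mathsf R^*)g/2$. Then $\mathsf Su+\mathsf Wv=g$ and $\mathsf Sv+\mathsf Wu=0$. These equations say that $(u,v)$ is the saddle point of
\begin{equation}
 \mathcal J(u,v)=2\ip gu-\ip u{\mathsf Su}-2\ip u{\mathsf Wv}+\ip v{\mathsf Sv},
\end{equation}
which is concave in $u$ and convex in $v$. The saddle value is
\begin{equation}
 \ip g{\mathsf Kg}=\ip u{\mathsf Su}+\ip v{\mathsf Sv}\ge0 .
 \label{value}
\end{equation}
We also use that $0\le X\le Y$ implies ${\rm tr}X^2\le{\rm tr}XY\le{\rm tr}Y^2$.

{\em Upper bound.} Take $\lambda=0$, and mark the objects for $a\equiv1$ by the subscript $0$. The saddle inequalities and $\mathsf S\ge\mathsf S_0$ give
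\begin{align}
 \ip g{\mathsf Kg}\le\mathcal J(u,v_0)
 &\le\mathcal J_0(u,v_0)+\ip{v_0}{(\mathsf S-\mathsf S_0)v_0}\notag\\
 &\le\mathcal J_0(u_0,v_0)+\ip{v_0}{(\mathsf S-\mathsf S_0)v_0}
 \le\ip{u_0}{\mathsf Su_0}+\ip{v_0}{\mathsf Sv_0}.
\end{align}
Define the deterministic operator $\mathsf Zg=(\sqrt{c_e}\nabla_eu_0,\sqrt{c_e}\nabla_ev_0)_e$. We have shown that $\mathsf K\le\mathsf Z^*a\mathsf Z$, where $a$ acts by multiplication. Moreover, $\mathsf Z^*\mathsf Z=\mathsf K_0$ by \EQ\eqref{value}. Hence $\mathsf Z\mathsf Z^*$ has a square-integrable kernel $k(\alpha,\alpha')$ of norm $\|\mathsf K_0\|_{\rm HS}$, where $\alpha$ specifies a link, a time, and one of the two components. Since $\E[a(\alpha)a(\alpha')]\le m_2$,
\begin{equation}
 \E\|\mathsf K\|_{\rm HS}^2\le\E\,{\rm tr}(a\mathsf Z\mathsf Z^*a\mathsf Z\mathsf Z^*)
 =\iint\E[a(\alpha)a(\alpha')]\,k(\alpha,\alpha')^2\,d\alpha\,d\alpha'
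 \le m_2\|\mathsf K_0\|_{\rm HS}^2 .
\end{equation}
Divide by $t_0$ and let $t_0\to\infty$. Equations~\eqref{causal} and \eqref{sandwich} give $\delta^2\le m_2\delta_{\rm lin}^2$.

{\em Lower bound.} We state it in a form that is also used later. The expectation may include an average over $B$.

\begin{lemma}\label{lem:lower}
Let $B_*$ be a deterministic antisymmetric matrix that annihilates constants, and put $\mathsf W_*=\partial_t-B_*$. Suppose that, for every $t_0$ and every deterministic $u\in H^1$,
\begin{equation}
 \E\big[\ip u{\mathsf Su}+\|\mathsf S_0^{-1/2}\mathsf Wu\|^2\big]
 \le m\big[\ip u{\mathsf S_0u}+\|\mathsf S_0^{-1/2}\mathsf W_*u\|^2\big].
 \label{form}
\end{equation}
Then
\begin{equation}
 \int_0^\infty e^{-2\lambda s}\|\E R(s,0)\|_{\rm F}^2\,ds
 \ge m^{-2}\int_0^\infty e^{-2\lambda s}\|e^{s(B_*-S_1)}-\Pi\|_{\rm F}^2\,ds .
 \label{lower}
\end{equation}
\end{lemma}

\begin{proof}
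For any $u'\in H^1$, we have $\ip g{\mathsf Kg}\ge\mathcal J(u',v)$. Using $\mathsf S\ge\mathsf S_0$ and minimizing over $v$, we obtain
\[
 \ip g{\mathsf Kg}\ge2\ip g{u'}-\ip{u'}{\mathsf Su'}-\|\mathsf S_0^{-1/2}\mathsf Wu'\|^2 .
\]
Let $\mathsf K_*$ and $(u_*,v_*)$ correspond to $\mathsf W_*$ and $\mathsf S_0$. Since $\mathsf W_*u_*=-\mathsf S_0v_*$, the bracket on the right of \EQ\eqref{form} equals $\ip g{\mathsf K_*g}=\ip g{u_*}$ at $u_*$. Taking $u'=u_*/m$ gives $\E\mathsf K\ge\mathsf K_*/m$. Take Hilbert--Schmidt norms, use \EQ\eqref{causal}, divide by $t_0$, and let $t_0\to\infty$.
\end{proof}

Equation~\eqref{form} holds with $B_*=B$, $\lambda=0$, and $m=m_1$. Together with \EQ\eqref{sandwich}, this completes the proof of Theorem~\ref{thm:compare}.

\subsection*{Bounds valid for every polarity pattern}
We now work on the square lattice. Let $p_t^z$ be column $z$ of $P(t,0)$; we often omit $z$. Put
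\begin{equation}
 Q_t=\|p_t-1/N\|^2,\qquad \mathcal E_t=\sum_ea_e(t)(\nabla_ep_t)^2,
\end{equation}
so that $\dot Q_t=-2\mathcal E_t$. For zero-sum $u$, the Nash and Poincar\'e inequalities on the torus read $\|u\|^4\le C\|\nabla u\|^2(\sum_i|u_i|)^2$ and $\|u\|^2\le CN\|\nabla u\|^2$. As in \cite{nash58}, they give $\dot Q\le-c\max\{Q^2,Q/N\}$. Hence, on every sample path,
\begin{equation}
 Q_t\le\frac{Ce^{-ct/N}}{1+t},\qquad
 \int_t^\infty\mathcal E_s\,ds\le\frac C{1+t},\qquad
 |R_{ij}(t,0)|\le\frac C{1+t}.
 \label{nash}
\end{equation}
The first bound also holds for the rows of $R$, which solve the same kind of equation in reversed time with $-B$ in place of $B$. The third follows from $R(t,0)=R(t,t/2)R(t/2,0)$.

\begin{lemma}\label{lem:slope}
For every pattern $U$, the average $\bar a$ of $\E[a_e]$ over the $2N$ links is at most a constant depending only on $f$ and $D_0$.
\end{lemma}

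\begin{proof}
Only type (C) needs a proof. Here $\|\cdot\|_k$ is the $L^k$ norm over the noise and a uniformly chosen cell $i$, and $|r|$ is the graph length of a displacement $r$.

{\em Step 1: phase differences grow slowly with distance.} Let $X_s$ be the squared distance between rows $i$ and $i+r$ of $R(0,-s)$. Then $X_s\le C/(1+s)$. By stationarity, the mean of $X_s$ equals the mean of $\|p_s^z(\cdot+r)-p_s^z\|^2$ over the noise and $z$. The latter quantity is at most $|r|^2\mathcal E_s$. By \EQ\eqref{nash}, $\int_s^{2s}X$ is therefore bounded by $C$ and has mean at most $C|r|^2/s$. Its $L^9$ norm is at most $C\min\{1,|r|^2/s\}^{1/9}$. Summing over dyadic $s\ge1$, adding $\int_0^1X\le C$, and using \EQ\eqref{gauss} with $k=18$, we obtain
\begin{equation}
 \|\theta_{i+r}-\theta_i\|_{18}^2\le CD\log(2+|r|).
 \label{diff}
\end{equation}

{\em Step 2: a strong force must be balanced nearby.} Put $g_z=|G_z|+4f(1)$. For neighbors $i$ and $j$, we claim that
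\begin{equation}
 |f(\theta_j-\theta_i)|\le\sum_rg_{i+r}\,1\{|\theta_{i+r}-\theta_i|\ge|r|\}.
 \label{force}
\end{equation}
By oddness, assume $\theta_j>\theta_i$. Let $I$ consist of $i$ and the cells that can be reached from it by steps that each lower the phase by at least $1$. Then $j\notin I$, and the indicator equals $1$ on $I$. The sum $\sum_{z\in I}G_z$ equals the sum of $f(\theta_{z'}-\theta_z)$ over links from $z\in I$ to $z'\notin I$. One term is $f(\theta_j-\theta_i)$. There are at most $4|I|$ others, and each exceeds $-f(1)$. This proves the claim.

By \EQ\eqref{diff}, the $L^6$ norm of the indicator is at most $C|r|^{-3}\log^{3/2}(2+|r|)$ for $r\ne0$. This is summable over the plane, so H\"older's inequality gives $\|f(\theta_j-\theta_i)\|_{3/2}\le C\|g_i\|_2$.

{\em Step 3: energy balance.} Since $|(B\theta)_i|\le2\pi$, \EQ\eqref{LH} and $\E[-\mathcal LH]\le0$ give $\|G_i\|_2^2\le4\pi^2+4D\bar a$. The growth condition on $f'$ now yields
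\[
 \bar a\le C(1+\|g_i\|_2^{3/2})\le C\bar a^{3/4}.
\]
Because $\bar a$ is finite, the lemma follows.
\end{proof}

To work with only this first moment of $a$, we introduce a seminorm. From now on, $\EE$ averages over the noise, the polarities, and a uniformly chosen source $z$. Fix $s\ge1$. A \emph{test field} is any random array $\zeta^z(i)$ with
\begin{equation}
 0\le\zeta^z(i)\le1/s,\qquad\sum_z\zeta^z(i)\le1\quad\text{for all }i .
\end{equation}
For a random array $u^z(i)$, define
\begin{equation}
 [u]=\sup_\zeta\ \EE\sum_i\zeta^z(i)|u^z(i)|.
\end{equation}
This seminorm is monotone in $|u|$ and invariant under translations of $i$. By \EQ\eqref{nash}, $|p_t-1/N|/C$ is a test field for $t\ge s$. If $s\le N$, so is $p_t/C$.

Let $e_1,e_2$ be the lattice unit vectors. Define the fluxes $J_\nu(i)=a_{i,i+e_\nu}\,(p_t(i+e_\nu)-p_t(i))$, and put $\epsilon(t)=[J_1]+[J_2]$. For a test field, Lemma~\ref{lem:slope} gives $\EE\sum_ia_{i,i+e_\nu}\zeta^z(i)^2\le C/s$. The Cauchy--Schwarz inequality then gives $\epsilon(t)^2\le C\,\EE[\mathcal E_t]/s$, and \EQ\eqref{nash} yields
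\begin{equation}
 \int_s^{3s}\epsilon(t)\,dt\le Cs^{-1/2}.
 \label{eps}
\end{equation}
The equation for $p$ is
\begin{equation}
 \partial_tp=\nabla_1^-J_1+\nabla_2^-J_2+\beta U_y\nabla^{\rm c}p,
 \label{peq}
\end{equation}
where $\nabla_\nu^-u(i)=u(i)-u(i-e_\nu)$ and $\nabla^{\rm c}u(i)=u(i+e_1)-u(i-e_1)$. Since $a\ge1$,
\begin{equation}
 [\nabla_\nu^-p_t]\le\epsilon(t),\qquad[\partial_tp_t]\le C\epsilon(t).
 \label{basic}
\end{equation}

\subsection*{Spreading by random polarity}
The next lemma improves on the borderline decay $1/t$ in \EQ\eqref{nash}. As in work on enhanced dissipation by shear \cite{bcz17}, the idea is that rows moving at different speeds can remain close only if the profile is nearly constant along them.

\begin{lemma}\label{lem:shear}
Under the assumptions of Theorem~\ref{thm:random}, for $\beta>0$ and $1\le s\le N$,
\begin{equation}
 \EE[Q_{2s}]\le\frac{C}{\beta s\rho},\qquad\text{where }\rho=\min\{s,N/s\}^{1/50}.
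\end{equation}
\end{lemma}

\begin{proof}
Set
\[
 w=\lfloor\rho^{12}\rfloor,\qquad h_1=\lfloor\rho^2\sqrt s\rfloor,\qquad h_2=\lfloor\sqrt s/\rho\rfloor .
\]
These integers lie between $1$ and $n$, and $w^2\le\sqrt s/\rho$. Let $\chi_k=\sin(2\pi k/w)$ for $0\le k\le w$. This sequence vanishes at both ends, has sum zero, and has total variation at most $2\pi$. Define
\[
 \mathcal Xu(x,y)=\sum_k\chi_k\,u(x,y+k),\qquad\sigma_y=\beta\sum_k\chi_kU_{y+k}.
\]
Call row $y$ \emph{bad} if $|\sigma_y|<\beta w^{1/4}$. For $w\ge3$, we have $\sum_k\chi_k^2=w/2$, and the Berry--Esseen theorem shows that a row is bad with probability at most $Cw^{-1/4}$. For $w\le2$, this bound is trivial.

Applying $\mathcal X$ to \EQ\eqref{peq} gives
\begin{equation}
 \sigma_y\nabla^{\rm c}p=\partial_t\mathcal Xp-\nabla_1^-\mathcal XJ_1-\mathcal X\nabla_2^-J_2-\nabla^{\rm c}Y,
 \label{comm}
\end{equation}
where $Y(x,y)=\beta\sum_k\chi_kU_{y+k}\,(p(x,y+k)-p(x,y))$. The properties of $\chi$ and \EQ\eqref{basic} give
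\begin{equation}
 [\mathcal Xp]\le w^2\epsilon,\qquad[Y]\le w^2\epsilon,\qquad
 [\mathcal XJ_1]\le w\epsilon,\qquad[\mathcal X\nabla_2^-J_2]\le2\pi\epsilon .
 \label{terms}
\end{equation}
The first bound uses $\sum_k\chi_k=0$, and the last uses summation by parts.

By \EQ\eqref{eps}, there is a deterministic time $t\in[s,2s]$ such that
\[
 \epsilon(t)+\epsilon(t+w^2)+w^{-2}\int_t^{t+w^2}\epsilon\le Cs^{-3/2}.
\]
Let $T_h$ be the translation by $he_1$, and let $\tilde p$ be the time average of $(p+T_{-1}p)/2$ over $[t,t+w^2]$. By \EQ\eqref{basic},
\begin{equation}
 [p_t-\tilde p]\le Cw^2s^{-3/2}.
 \label{tilde}
\end{equation}
Sum \EQ\eqref{comm} over the translations $T_0,\dots,T_{h-1}$, and average over the same time interval. The left side becomes $2\sigma_y(T_h-1)\tilde p$. On the right, the second and fourth terms telescope in $x$ and contribute at most $Cw^2s^{-3/2}$ to the seminorm. The first term, after the time integration, and the third term each contribute at most $Chs^{-3/2}$. Hence
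\begin{equation}
 [\sigma_y(T_h-1)\tilde p]\le C(h+w^2)s^{-3/2}.
 \label{shift}
\end{equation}

On rows that are not bad, we divide \EQ\eqref{shift} by $\beta w^{1/4}$ and use \EQ\eqref{tilde}. On bad rows, we use $\zeta\le1/s$ and $\sum_zp_t^z(i)=1$, which give $[1_{\rm bad}(T_h-1)p_t]\le Cw^{-1/4}/s$. For $0\le h\le h_1$, we obtain
\[
 [(T_h-1)p_t]\le\frac C\beta\Big(\frac{w^2+w^{-1/4}h_1}{s^{3/2}}+\frac{w^{-1/4}}s\Big)\le\frac C{\beta s\rho}.
\]
A vertical translation by at most $h_2$ changes $p_t$ by at most $h_2\epsilon(t)\le C/(s\rho)$ in the seminorm.

Let $\hat p$ be the average of the translates of $p_t$ over an $h_1\times h_2$ rectangle. Then $[p_t-\hat p]\le C/(\beta s\rho)$. Because $p_t$ has total mass $1$, we also have $\hat p\le1/(h_1h_2)\le4/(s\rho)$ pointwise. Using $p_t/C$ as a test field, we conclude that
\[
 \EE[Q_{2s}]\le\EE\|p_t\|^2\le C[p_t-\hat p]+\frac4{s\rho}\le\frac C{\beta s\rho}.\qedhere
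\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:random}}
{\em Upper bounds.} By \EQ\eqref{nash}, times $t\le2$ and $t\ge2N$ contribute at most $C$ to $\int Q_t\,dt$. Equations~\eqref{sandwich} and \eqref{nash} and Lemma~\ref{lem:shear} give
\begin{equation}
 \overline{\delta^2}\le CD+CD\int_1^N\min\big\{1,\ \beta^{-1}\min\{s,N/s\}^{-1/50}\big\}\frac{ds}s
 \le CD\log\big(2+\min\{N,1/\beta\}\big).
 \label{up1}
\end{equation}
For $\tau\ge1$, \EQ\eqref{gauss} and stationarity give
\[
 \overline{\Gamma(\tau)}\le D\int_0^\tau\EE[Q_t]\,dt+D\int_0^\infty\EE\|p_{t+\tau}-p_t\|^2\,dt .
\]
The first integral, and the part $t\le\tau^2$ of the second, are at most $C\log(2+\tau)$. For $s\ge\tau^2$ and $t\in[s,2s]$, the array $|p_{t+\tau}-p_t|/C$ is a test field. By \EQ\eqref{basic}, the second integrand is then at most $C\int_t^{t+\tau}\epsilon$. By \EQ\eqref{eps}, its integral over $[s,2s]$ is at most $C\tau s^{-1/2}$. Summing over $s=2^k\tau^2$ with $k\ge0$ gives $\overline{\Gamma(\tau)}\le CD\log(2+\tau)$. Combining this with $\Gamma\le4\delta^2$ and \EQ\eqref{up1}, we obtain
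\begin{equation}
 \overline{\Gamma(\tau)}\le CD\ell,\qquad\text{where }\ell=\log\big(2+\min\{N,1/\beta,\tau\}\big).
 \label{up2}
\end{equation}

{\em Lower bounds.} We apply Lemma~\ref{lem:lower}, including the average over polarities. Take $B_*=0$ and $\lambda=\gamma\max\{\beta,1/\tau\}$, where $\gamma\ge1$ is chosen below. The averaged value of $a_e$ depends only on the direction of $e$, so it is at most $C$ by Lemma~\ref{lem:slope}. Moreover,
\[
 \|\mathsf S_0^{-1/2}Bu\|^2\le\frac{4\beta^2}\lambda\|u\|^2\le4\ip u{\mathsf S_0u}.
\]
Thus \EQ\eqref{form} holds with a constant $m$ independent of $\gamma$.

The nonzero eigenvalues of $S_1$ are $\lambda_k\asymp|k|^2$, where $k$ runs over the nonzero wave vectors of the torus in $(-\pi,\pi]^2$. Put $\eta(s)=\|\EE R(s,0)\|_{\rm F}^2/N$. Equation~\eqref{lower} gives
\[
 \int_0^\infty e^{-2\lambda s}\eta(s)\,ds\ge\frac cN\sum_{k\ne0}\frac1{\lambda+\lambda_k}\ge\frac{c\,\ell}\gamma .
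\]
Since $\eta(s)\le C/s$ and $\lambda\tau\ge\gamma$, the part $s>\tau$ contributes at most $Ce^{-2\gamma}$. For a sufficiently large constant $\gamma$, it follows that $\int_0^\tau\eta\ge c\ell$.

Apply the first inequality in \EQ\eqref{gauss} to $\theta_i(\tau)-\theta_i(0)$, keeping only the noise in $[0,\tau]$. Jensen's inequality for the average over polarities then gives
\begin{equation}
 \overline{\Gamma(\tau)}\ge D\int_0^\tau\eta(s)\,ds\ge cD\ell .
 \label{low2}
\end{equation}
Equations~\eqref{muM}, \eqref{up2}, and \eqref{low2} prove \EQ\eqref{law2}. Taking $\tau=N$ in \EQ\eqref{low2} and using $\Gamma\le4\delta^2$ completes the proof of \EQ\eqref{law1}.

\subsection*{Proof of Theorem~\ref{thm:periodic}}
The upper bound follows from \EQS\eqref{sandwich} and \eqref{nash}. For the lower bound, write $U_y=U_*+\Psi_y-\Psi_{y-1}$, where $U_*$ is the mean polarity and $\Psi$ is periodic with $|\Psi_y|\le2q$. Let $B_*$ correspond to the constant polarity $U_*$, and let $\nabla_2^+$ be the forward vertical difference. Summation by parts, first in $y$ and then in $x$, gives
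\[
 \ip u{(B-B_*)v}=\beta\sum_{x,y}\Psi_y\big(\nabla^{\rm c}u(x,y)\,\nabla_2^+v(x,y)-\nabla_2^+u(x,y)\,\nabla^{\rm c}v(x,y+1)\big).
\]
This is at most $Cq\|\nabla u\|\|\nabla v\|$ in absolute value. For $\lambda=0$, it follows that
\[
 \|\mathsf S_0^{-1/2}(B-B_*)u\|^2\le Cq^2\ip u{\mathsf S_0u}.
\]
Each link is equivalent under translations to at least $N/q$ links, so Lemma~\ref{lem:slope} gives $m_1\le Cq$. Thus \EQ\eqref{form} holds with $m=Cq^2$. The matrix $B_*$ is antisymmetric and commutes with $S_1$. Equations~\eqref{sandwich} and \eqref{lower} therefore yield
\[
 \delta^2\ge\frac D{m^2N}\sum_{k\ne0}\frac1{2\lambda_k}\ge c\,q^{-4}D\log N .
\]

\end{document}
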